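\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sd}{\mathcal S^{d-1}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\ash}{arsinh}
\DeclareMathOperator{\poly}{poly}
\allowdisplaybreaks

\title{The optimal degree of polynomial proposals\\ for the Bingham distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the least degree of a polynomial proposal with which rejection sampling from the Bingham distribution $p(x)\propto\exp(x^\top Ax)$ on $\Sd$ accepts with constant probability. The answer holds up to constant factors for every $A$ and every $d$, and is given by a criterion on partial sums of eigenvalues. For spectral width $\kappa$, the worst-case degree is $\Theta(\sqrt{\kappa d})$ when $\kappa\ge d$ and $\Theta(1+\kappa/\log(ed/\kappa))$ when $\kappa\le d$. The algorithm of Ge, Lee, Lu and Risteski uses degree $2\kappa^2$.

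When the width and the degree are $O(d)$, we also find the exact exponential rate of the best acceptance probability, for an arbitrary spectrum. This probability has a sharp threshold in the degree, at which it passes from exponentially small to exponentially close to one.
\end{abstract}

\section{Introduction}

Rejection sampling turns an upper bound for a density into an exact sampler, and its efficiency is decided by the mass of that upper bound. Polynomials are attractive upper bounds because they can be integrated explicitly. In this work we ask how large their degree has to be.

We study the question for the \emph{Bingham distribution} \cite{Bin74} of a symmetric matrix $A\in\R^{d\times d}$, $d\ge2$. Let $\Lambda=\la_{\max}(A)I-A$, with eigenvalues $\la_1\ge\dots\ge\la_d=0$, so that $\kappa=\la_1$ is the spectral width of $A$. The density with respect to the uniform probability measure $\sigma$ on $\Sd$ is
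\[
p(x)=\frac{e^{-x^\top\Lambda x}}{Z},\qquad Z=\int e^{-x^\top\Lambda x}\,d\sigma(x).
\]
Call a polynomial $q$ an \emph{envelope} if $q\ge p$ on $\Sd$, and put
\[
R_n=\inf\Big\{\int q\,d\sigma:\ q\text{ is an envelope of degree at most }2n\Big\}.
\]
Then $1/R_n$ is the best acceptance probability of a rejection sampler whose proposal density is a polynomial of degree at most $2n$. Ge, Lee, Lu and Risteski \cite{GLLR20} based their sampler on the bound $R_n\le\sqrt e$ for $n\ge\kappa^2$.

The optimal degree depends on the whole spectrum. Let $N(A)$ be the least positive integer $n$ such that
\begin{equation}\label{e:N}
\la_1+\dots+\la_m\le n(n+d)\log(e+m/n)\qquad\text{for all }1\le m\le d.
\end{equation}

\begin{thm}\label{t:main}
For every $a\in(0,1)$ there are $c_a,C_a>0$ such that, for all $d$ and $A$,
\[
c_aN(A)\le\min\{n\ge1: 1/R_n\ge a\}\le C_aN(A).
\]
The upper bound is attained by a proposal that can be sampled in time $\poly(d,N(A))$, given real arithmetic and exact inversion of explicit univariate distribution functions.
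\end{thm}

The lower bound applies to all polynomials. They need not be sums of squares or functions of $x^\top Ax$. For a given width, $N(A)$ is largest when $A=\kappa vv^\top$ with $|v|=1$, and then
\begin{equation}\label{e:worst}
N(A)\asymp 1+\frac{\kappa}{\log(ed/\kappa)}\quad(\kappa\le d),\qquad N(A)\asymp\sqrt{\kappa d}\quad(\kappa\ge d).
\end{equation}
The matrix $-\kappa vv^\top$ has the same width, but $N(A)\asymp1+\min(\kappa/d,\sqrt\kappa)$.

In high dimension the constants can be removed. Write $s_i=\la_i/d$ and, for $0<\rho<1$, define
\begin{align*}
\Psi_A(\rho)&=\inf_{z>0,\ \mu<\rho z}\bigg\{\frac{(1+\rho^2)z-1}{2}-\mu-\frac1{2d}\sum_{i=1}^d\log\Big(z-\frac{(\mu-s_i)_+^2}{\rho^2z}\Big)\bigg\},\\
\Xi_A&=\min_{z>0}\bigg\{\frac{z-1}2-\frac1{2d}\sum_{i=1}^d\log(z+2s_i)\bigg\}.
\end{align*}
Both are convex minimization problems.

\begin{thm}\label{t:sharp}
Consider any sequence of matrices $A$ and integers $n\ge0$ with $d\to\infty$, $\kappa=O(d)$ and $n=O(d)$. Then
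\begin{equation}\label{e:rate}
\frac1d\log R_n=\sup_{0<\rho<1}\Big\{\Psi_A(\rho)-\Xi_A+\frac nd\log\rho\Big\}+o(1).
\end{equation}
Moreover, if $\log R_n=o(d)$, then $R_{n+\lceil\ep d\rceil}\le1+e^{-\Omega(d)}$ for every fixed $\ep>0$.
\end{thm}

For a positive rank-one matrix the supremum has a closed form, computed in Appendix~\ref{s:rank1}.

\begin{cor}\label{c:rank1}
Let $A=\frac{\beta d}2vv^\top$ with $|v|=1$ and $\beta>0$ fixed, and let $n/d\to\alpha$. Put $c(\beta)=\beta/2$ for $\beta\le1$ and $c(\beta)=(1+\log\beta)/2$ for $\beta\ge1$. Then
\[
\tfrac1d\log R_n\to\big(c(\beta)-(1+\alpha)\log(1+\alpha)+\alpha\log\alpha\big)_+ ,
\]
and $R_n\to1$ if the expression in parentheses is negative.
\end{cor}

These results also describe numerical integration. Call a probability measure $\nu$ on $\Sd$ a \emph{weighted $2n$-design} if it agrees with $\sigma$ on polynomials of degree at most $2n$. The Hahn--Banach theorem, applied to the sublinear functional $h\mapsto\inf\{\int q\,d\sigma:q\ge h,\ \deg q\le 2n\}$, gives $R_n=\max_\nu\int p\,d\nu$. Thus $R_n$ is the largest factor by which such a design can overestimate the normalizing constant $Z$.

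\subsection{Related work}

We begin with samplers and then turn to approximation theory.

The proposal of \cite{GLLR20} is a power of a single quadratic form. Its degree can be lowered by standard approximations of $e^{-y}$ on $[0,\kappa]$. Taylor's theorem gives $O(1+\kappa)$. For $\kappa\ge d$, Chebyshev approximation \cite{SV14,AA22} to within $Z\ge(d/e\kappa)^d$ gives $O(\sqrt{\kappa d\log(e\kappa/d)})$. These bounds exceed \eqref{e:worst} by unbounded factors, and they can exceed $N(A)$ by a power of $d$. We know of no earlier lower bound for general spectra.

Kent, Ganeiber and Mardia \cite{KGM13} use a non-polynomial proposal, the angular central Gaussian. Power \cite{Pow26} proved that it accepts with probability $\Omega(d^{-1/2})$ for every $A$, and that this order is sharp for that family. Each of its trials is much cheaper than one of ours, and we do not claim a faster running time. Our subject is the exact reach of polynomial proposals.

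If $A$ has two distinct eigenvalues, our problem is univariate, and best one-sided approximations are described by Gauss-type quadrature \cite{BD66}. The Euclidean analogue asks for band-limited majorants of a Gaussian. It was solved for radial Gaussians by Carneiro and Littmann \cite{CL14}, and studied for frequencies in a box in \cite{GKM15}. Cohn and de Courcy-Ireland \cite{CC18} analyzed radial minorants in high dimension. In our problem, $d$ different scales must share one total degree.

We borrow several ideas. The duality with designs is the sandwiching principle of pseudorandomness \cite{Baz09}. Band-limited smoothing followed by Taylor expansion appears in \cite{DKN10}. Bounding polynomials along complex ellipses, and comparing them with Christoffel functions, are standard in potential theory \cite{Bar92,ST97}.

\subsection{Application to rank-1 matrix inference}

The application in \cite{GLLR20} is to an observation $Y=xx^\top+W$, where $x$ is uniform on $\Sd$ and $W$ has independent $\mathcal N(0,\gamma^2)$ entries. The posterior is Bingham with $A=(Y+Y^\top)/(2\gamma^2)$. Standard bounds on the extreme eigenvalues of Gaussian matrices give $\kappa\asymp\gamma^{-2}+\gamma^{-1}\sqrt d$ and $\operatorname{Tr}\Lambda\asymp\kappa d$, with probability tending to one as $d\to\infty$. Taking $m=d$ in \eqref{e:N} shows that such a posterior has the worst-case order \eqref{e:worst}. The optimal degree is therefore
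\[
\Theta\Big(1+\frac{\sqrt d}{\gamma\log(e+\gamma\sqrt d)}\Big),
\]
compared with $\gamma^{-4}+d\gamma^{-2}$ in \cite{GLLR20}. At the critical noise scale $\gamma\asymp d^{-1/2}$ this is $d$ in place of $d^2$, and Theorem~\ref{t:sharp} applies.

\section{Algorithm based on an envelope of optimal degree}

We work in an eigenbasis of $\Lambda$. Norms $\|\cdot\|_r$ are taken in $L^r(\sigma)$, and in this section $c,C$ denote absolute constants. Some elementary estimates are collected in Lemma~\ref{l:mom} of the appendix.

\begin{algorithm}[h]
\caption{Rejection sampling with a proposal of optimal degree}
\begin{algorithmic}[1]
\State Diagonalize $A$, and let $n$ be a sufficiently large constant multiple of $N(A)$.
\State Split the exponent as in \eqref{e:split}, and form $q_1,q_2$ as in Lemmas~\ref{l:head} and~\ref{l:tail}.
\Repeat
\State Draw $x$ with density proportional to $q_1q_2$ (Lemma~\ref{l:sample}).
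\State Accept $x$ with probability $e^{-U_0(x)+f(x)}/(q_1(x)q_2(x))$.
\Until{$x$ is accepted}
\State \Return $x$ in the original basis.
\end{algorithmic}
\end{algorithm}

The proof of Theorem~\ref{t:main} has four steps.
\begin{enumerate}
\item We majorize the factor of $p$ coming from the $n$ largest $\la_i$ by a band-limited function, and then by a polynomial.
\item We majorize the remaining factor, using the concentration of its exponent.
\item We show how to sample from the product of the two polynomials.
\item We prove two lower bounds, which account for $m\le n$ and $m>n$ in \eqref{e:N}.
\end{enumerate}

\paragraph{Splitting the spectrum}
Replacing $n$ by $tn$, where $t\ge1$, multiplies the right side of \eqref{e:N} by at least $t/(1+\log t)$. Hence for any $\eta>0$ there is $n=O_\eta(N(A))$ with
\begin{equation}\label{e:hyp}
\la_1+\dots+\la_m\le\eta\,n(n+d)\log(e+m/n)\qquad\text{for all }m\le d.
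\end{equation}
In the first three steps we assume \eqref{e:hyp} with $\eta$ small. Put $m_0=\min(n,d)$ and $L=\sum_{i\le m_0}\la_i\le2\eta n(n+d)$. Write
\begin{equation}\label{e:split}
p=\frac{e^{-U_0+f}}{Z'},\qquad U_0=\sum_{i\le m_0}\la_ix_i^2,\qquad f=\sum_{i>m_0}s_i(1-dx_i^2).
\end{equation}
We have
\begin{equation}\label{e:Zlow}
Z'\ge e^{-n}.
\end{equation}
Indeed, if $n<d$, Jensen's inequality gives $\log Z'\ge-L/d\ge-4\eta n$. If $n\ge d$, then $f=0$. Lemma~\ref{l:mom}(a) with all $t_i=d/n$, followed by Jensen's inequality, gives $\log Z'\ge-d\log(n/d)-L/n\ge-n/e-4\eta n$.

\paragraph{Large eigenvalues}
We need a band-limited majorant of the Gaussian whose error is bounded by a mixture of wider Gaussians.

\begin{lem}\label{l:phi}
For each integer $k\ge1$ there is an even entire function $\varphi_k$ of exponential type at most $C\sqrt k$ such that, for real $r$,
\[
e^{-r^2}\le\varphi_k(r)\le e^{-r^2}+e^{-k}\int_0^1kt^{k-1}e^{-tr^2}\,dt.
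\]
\end{lem}

\begin{proof}
Let $t_0=\min(1,k/r^2)$. Restricting the integral to $[0,t_0]$ shows that it is at least $e^{-k}t_0^k$. So it suffices to obtain $0\le\varphi_k(r)-e^{-r^2}\le e^{-2k}t_0^k$.

Let $B=b\sqrt k$ for a large constant $b\ge2$. Let $\chi$ be the indicator of $[-2B,2B]$ convolved with $2k$ copies of the uniform density on $[-\frac B{2k},\frac B{2k}]$. Then $\chi=1$ on $[-B,B]$, $\chi=0$ outside $[-3B,3B]$, and $|\chi^{(l)}|\le(2k/B)^l\le k^{l/2}$ for $l\le2k$. Let $\omega$ be the $\mathcal N(0,2)$ density, so that $e^{-r^2}=\int e^{i\xi r}\omega(\xi)\,d\xi$. For $l\le2k$ we have $\int(\omega^{(l)})^2/\omega=l!/2^l\le k^l$. Cauchy--Schwarz on $\{|\xi|>B\}$ and the Leibniz rule give
\[
\int\big|((1-\chi)\omega)^{(l)}\big|\le2(2\sqrt k)^le^{-b^2k/8}.
\]
Using $l=0$ and $l=2k$, we see that $\psi(r)=\int e^{i\xi r}\chi(\xi)\omega(\xi)\,d\xi$ satisfies $|\psi(r)-e^{-r^2}|\le(8e^{-b^2/8}t_0)^k$.

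The function $h(y)=(y-\sin y)/y^3$ is even and entire of type $1$, and $ct_0\le h(r/\sqrt k)\le Ct_0$. For large $b$, the function $\varphi_k(r)=\psi(r)+\big(8e^{-b^2/8}h(r/\sqrt k)/c\big)^k$ has the required properties.
\end{proof}

\begin{lem}\label{l:head}
For every integer $\ell\ge2$ there are a function $F\le2$ and a polynomial $q_1$ of degree at most $2n$ such that
\[
e^{-U_0}\le F\le q_1,\qquad\int Fe^f\,d\sigma\le Z'\exp(4e^{-\ell}),\qquad\|q_1-F\|_2\le(C\ell\eta)^n.
\]
\end{lem}

\begin{proof}
Group the indices $i\le m_0$ with $\la_i>0$ according to the interval $(2^{-l-1}\la_1,2^{-l}\la_1]$ containing $\la_i$. List the nonempty groups as $I_0,I_1,\dots$, in decreasing order of eigenvalues. Put
\[
r_j(x)^2=\sum_{i\in I_j}\la_ix_i^2,\qquad k_j=2|I_j|+j+\ell,\qquad F(x)=\prod_j\varphi_{k_j}(r_j(x)).
\]
The function $F$ is entire because each $\varphi_k$ is even. On $\R^d$ we have $e^{-U_0}\le F\le\prod_j(1+e^{-k_j})\le2$.

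Expand the product of the upper bounds from Lemma~\ref{l:phi}. By Lemma~\ref{l:mom}(a), multiplying the eigenvalues in $I_j$ by $t\le1$ increases the normalizing constant by a factor of at most $t^{-|I_j|}$. Therefore
\[
\int Fe^f\,d\sigma\le Z'\prod_j\Big(1+e^{-k_j}\frac{k_j}{k_j-|I_j|}\Big)\le Z'\exp(4e^{-\ell}).
\]

Let $x'=(x_1,\dots,x_{m_0})$ and $\bar\la_j=\max_{i\in I_j}\la_i\le2^{-j}\la_1$. The function $t\mapsto F(tx)$ has exponential type at most
\[
C\sum_j\sqrt{k_j}\,r_j(x)\le C\Big(\sum_jk_j\bar\la_j\Big)^{1/2}|x'|\le\tau|x'|,\qquad\tau=C\sqrt{\ell L}.
\]
By Bernstein's inequality, its derivative of order $2n$ is at most $2(\tau|x'|)^{2n}$ in absolute value. Let $q_1$ be the Taylor polynomial of $F$ at $0$ of degree $2n-1$, plus $2(\tau|x'|)^{2n}/(2n)!$. Then $0\le q_1-F\le4(\tau|x'|)^{2n}/(2n)!$. Finally,
\[
\int|x'|^{4n}d\sigma=\prod_{l<2n}\frac{m_0+2l}{d+2l}\le\Big(\frac{5n}{n+d}\Big)^{2n}.
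\]
The norm bound follows from $\tau^2\le C\ell\eta n(n+d)$ and $(2n)!\ge(2n/e)^{2n}$.
\end{proof}

\paragraph{Small eigenvalues}
The function $f$ is usually much smaller than $n$, but its maximum can be much larger. We control the Taylor remainder of $e^f$ by locating the last scale at which $f$ is atypical.

\begin{lem}\label{l:tail}
There is a polynomial $q_2\ge e^f$ of degree at most $8n$ with $\|q_2-e^f\|_2\le(C\eta)^n$. Also $\|e^f\|_2\le2e^n$.
\end{lem}

\begin{proof}
We may assume $n<d$. Let $M_j=2^{2^j-1}$ for $j\ge0$, and let $f_j$ be the part of $f$ with indices $nM_j<i\le nM_{j+1}$. By \eqref{e:hyp},
\begin{equation}\label{e:mass}
f_0+\dots+f_j\le\sum_{i\le nM_{j+1}}s_i\le C_0\eta n2^j
\end{equation}
for an absolute constant $C_0$. The $s_i$ are decreasing, so those occurring in $f_j$ are at most $C_0\eta2^j/M_j$. Their squares sum to at most $C_0^2\eta^2n4^j/M_j$. Lemma~\ref{l:mom}(c) gives
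\[
\|f_j\|_{8n}\le C\eta n2^jM_j^{-1/2},\qquad\text{and hence}\qquad\|f\|_{8n}\le C\eta n.
\]
Define
\[
V=1+\sum_je^{C_0\eta n2^j}\big(2^{j+1}f_j/n\big)^{2n}.
\]
We claim that $e^{\max(f,0)}\le e^nV$. If $f_j\le n2^{-j-1}$ for all $j$, then $f\le n$. Otherwise take the largest $j$ for which this fails. Then $f\le n+C_0\eta n2^j$ by \eqref{e:mass}, and the $j$th summand of $V$ proves the claim. For small $\eta$,
\[
\|V\|_4\le1+\sum_j\big(C\eta4^je^{C_0\eta2^j}M_j^{-1/2}\big)^{2n}\le2.
\]
This gives the bound on $\|e^f\|_2$. Now set
\[
q_2=\sum_{l<2n}\frac{f^l}{l!}+e^nV\frac{f^{2n}}{(2n)!}.
\]
By Taylor's theorem, $0\le q_2-e^f\le e^nVf^{2n}/(2n)!$. The $L^2$ norm of the right side is at most $2e^n\|f\|_{8n}^{2n}/(2n)!\le(C\eta)^n$.
\end{proof}

\paragraph{Sampling from the proposal}
The coordinate-by-coordinate method of \cite{GLLR20} extends to $q_1q_2$.

\begin{lem}\label{l:sample}
For fixed $\ell$ and $\eta$, the density proportional to $q_1q_2$ can be sampled in time $\poly(n,d)$ in the model of Theorem~\ref{t:main}.
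\end{lem}

\begin{proof}
For $i<d$, the conditional density of $x_i$ given $x_1,\dots,x_{i-1}$ is proportional to $\varrho^{d-i-2}$ times the average of $q_1q_2$ over the last $d-i$ coordinates on the sphere of radius $\varrho=(1-\sum_{l\le i}x_l^2)^{1/2}$. This average is a polynomial in $x_i$ of degree $O(n)$. By interpolation, it suffices to evaluate it at a given $x_i$. The last coordinate needs only a random sign.

Substitute $x_l=yg_l$ for $l>i$, where $g$ is standard Gaussian and $y$ is a formal variable. The spherical average is obtained from the Gaussian expectation by replacing $y^{2k}$ with $\varrho^{2k}/\E|g|^{2k}$. The expectation factorizes, since $q_1$ and $q_2$ use disjoint coordinates. The Taylor polynomial of $F$ is the sum of the coefficients of $t^0,\dots,t^{2n-1}$ in $\prod_j\varphi_{k_j}(tr_j)$, and these factors also use disjoint coordinates. It remains to multiply truncated power series and to compute joint moments, of order $O(n)$, of at most two diagonal quadratic forms $\sum a_lg_l^2$ and $\sum b_lg_l^2$. These moments are read off from $\prod_l(1-2ta_l-2t'b_l)^{-1/2}$.

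The Taylor coefficients of $\varphi_k$ involve Gaussian integrals of explicit piecewise polynomials. It is enough to compute them to $\poly(n,d)$ bits. This changes $q_1$ by at most $\eta^n$ on the sphere, and adding $\eta^n$ restores the conclusions of Lemma~\ref{l:head}.
\end{proof}

\paragraph{Lower bounds}
Now let $A$ and $n$ be arbitrary. By averaging over sign changes and multiplying monomials by powers of $|x|^2$, we may assume that an envelope is a homogeneous polynomial of degree $n$ in $x_1^2,\dots,x_d^2$. The next inequality makes the contributions of different eigenvalues add up, however far apart their scales are.

\begin{lem}\label{l:ash}
For every $B=\operatorname{diag}(b_1,\dots,b_d)$ with $b_i>0$,
\[
\log R_n\ge\sum_{i=1}^d\ash b_i-(2n+d)\,\E_{x\sim p}\ash|Bx|.
\]
\end{lem}

\begin{proof}
Let $t$ be a standard Cauchy variable. For complex $\zeta$ we have
\[
\E\log|t-\zeta|=\tfrac12\log\big((\Re\zeta)^2+(1+|\Im\zeta|)^2\big)\ge\log|\sqrt{-1}-\zeta|.
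\]
Consequently $\log|P(\sqrt{-1})|\le\E\log|P(t)|$ for every polynomial $P$, and
\begin{equation}\label{e:cauchy}
\tfrac12\E\log\big(1+b^2(1+t^2)\big)=\ash b\qquad(b>0).
\end{equation}
Put $D_t=(I+(1+t^2)B^2)^{1/2}$. For an envelope $q$ as above, $q(D_tx)$ is a polynomial in $t$ whose value at $\sqrt{-1}$ is $q(x)$. Hence
\begin{equation}\label{e:subh}
\E_t\log q(D_tx)\ge\log q(x)\ge\log p(x).
\end{equation}
For real $t$, the map $x\mapsto D_tx/|D_tx|$ is a diffeomorphism of $\Sd$ with Jacobian $\det D_t/|D_tx|^d$. By homogeneity and Jensen's inequality,
\[
\log\int q\,d\sigma=\log\E_{x\sim p}\frac{q(D_tx)\det D_t}{p(x)|D_tx|^{2n+d}}
\ge\E_{x\sim p}\Big[\log\frac{q(D_tx)}{p(x)}+\log\det D_t-(2n+d)\log|D_tx|\Big].
\]
Average over $t$, using \eqref{e:cauchy}, \eqref{e:subh} and $|D_tx|^2=1+(1+t^2)|Bx|^2$.
\end{proof}

\begin{lem}\label{l:lower}
Let $n\ge1$ and $m\le d$.
\begin{enumerate}
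\item[(a)] If $m\le n$, then $\la_1+\dots+\la_m\le e^8R_n^2\,n(n+d)$.
\item[(b)] For every $m$, we have $\sum_{i\le m}\min(s_i,1)\le6\log R_n+24\,n\log(e+m/n)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $L=\sum_{i\le m}\la_i$, which we may assume is positive. Set $b=1/n$ and $y^2=1/(n(n+d)L)$. Take $b_i^2=b^2+y^2\la_i^2$ for $i\le m$, and $b_i=b$ otherwise. Since $\ash$ is subadditive,
\[
\sum_i\ash b_i\ge\ash(yL)+(d-m)\ash b.
\]
Lemma~\ref{l:mom}(a) gives $\E|Bx|^2\le b^2+y^2L$, so $\E\ash|Bx|\le\ash b+y^2L/(2b)$. By Lemma~\ref{l:ash},
\[
\log R_n\ge\log(yL)-(2n+m)b-\frac{(2n+d)y^2L}{2b}\ge\frac12\log\frac{L}{n(n+d)}-4.
\]

(b) Since $s_d=0$, we may assume $m<d$. Fix $x_{m+1},\dots,x_{d-1}$. The other coordinates range over an $m$-dimensional sphere, on which even polynomials of degree at most $2n$ form a space of dimension $\binom{2n+m}{m}$. The maximum of $p$ on this sphere is $\exp(-\sum_{i>m}\la_ix_i^2)/Z$. Apply Lemma~\ref{l:mom}(d), integrate over the fixed coordinates, and then use Lemma~\ref{l:mom}(b):
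\[
\binom{2n+m}{m}R_n\ge\frac1Z\int e^{-\sum_{i>m}\la_ix_i^2}\,d\sigma\ge\exp\Big(\frac16\sum_{i\le m}\min(s_i,1)\Big).
\]
The logarithm of the binomial coefficient is at most $4n\log(e+m/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Choose $n=O_\eta(N(A))$ satisfying \eqref{e:hyp}. Then $q_1q_2/Z'$ is an envelope of degree at most $10n$. By Lemmas~\ref{l:head} and~\ref{l:tail} and Cauchy--Schwarz, $\int(q_1q_2-Fe^f)\,d\sigma\le(C\ell\eta)^n$. Together with \eqref{e:Zlow}, this gives
\[
R_{5n}\le\exp(4e^{-\ell})+(C\ell\eta)^n.
\]
The right side is at most $1/a$ if we take first $\ell$ large and then $\eta$ small, depending only on $a$. Lemma~\ref{l:sample} gives the running time.

Conversely, suppose $n\ge1$ and $R_n\le1/a$. For $m\le n$, Lemma~\ref{l:lower}(a) gives \eqref{e:N} up to a factor $O_a(1)$. If $n<d$, it also gives $s_n=O_a(1)$, so $s_i\le O_a(1)\min(s_i,1)$ for $i>n$. Lemma~\ref{l:lower}(b) then gives \eqref{e:N} up to a factor $O_a(1)$ for all $m$. Replacing $n$ by a multiple depending only on $a$ absorbs this factor. Thus $N(A)=O_a(n)$.
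\end{proof}

\section{Sharp threshold in high dimension}

In this section, constants may depend on the bounds for $\kappa/d$ and $n/d$, and we omit integer parts. We first treat spectra with few distinct eigenvalues, for which a Christoffel function is an almost optimal envelope. Rounding the spectrum then gives \eqref{e:rate}. For the threshold, we use the Christoffel function only to cover the error in an approximation of $\sqrt p$.

We use the known estimate
\begin{equation}\label{e:Z}
\log Z=d\,\Xi_A+o(d).
\end{equation}
This is the asymptotic formula for the rank-one spherical integral \cite{GM05}. It is uniform in $A$: the ratio $Ze^{-d\Xi_A}$ is the acceptance probability of the optimally tuned sampler of \cite{KGM13}, so it lies between $cd^{-1/2}$ and $1$ \cite{Pow26}.

\paragraph{Polynomials with block symmetry}
Partition the coordinates into at most $J$ nonempty blocks, of sizes $m_j=w_jd$. Let $u_j=u_j(x)$ be the squared norm of the $j$th block, so that $u$ and $w$ lie in the probability simplex. Call a function \emph{invariant} if it is preserved by $H=\prod_jO(m_j)$. An invariant polynomial of degree $2n$ in $x$ is a polynomial of degree $n$ in $u$.

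Let $S_k(x)$ be the sum of the squares of an orthonormal basis of the invariant spherical harmonics of degree $k$, and put $K_n=\sum_{k\le n}S_k$. Then $K_n\ge1$ is a polynomial of degree at most $2n$, and $\int K_n\,d\sigma\le(n+1)^J$. By Cauchy--Schwarz,
\begin{equation}\label{e:CS}
h(x)^2\le\|h\|_2^2\,K_n(x)\qquad\text{for invariant $h$ of degree at most $n$.}
\end{equation}
Define
\[
\Phi(\rho,u)=\frac12\sup_{0\le t_j<1}\log\frac{\prod_j(1-t_j^2)^{w_j}}{1+\rho^2-2\rho\,u\cdot t},\qquad
G(\alpha,u)=\inf_{0<\rho<1}\{\Phi(\rho,u)-\alpha\log\rho\}.
\]
We have $0\le\Phi\le-\log(1-\rho)$, where the lower bound comes from $t_j=\rho$. The function $G$ is concave in $\alpha$. For $\rho$ bounded away from $1$, restricting to $t_j\le1-\delta$ changes $\Phi$ by $O(\delta)$. Hence $\Phi$ is continuous in $(u,w)$, uniformly for such $\rho$, including where some $w_j$ vanish.

\begin{lem}\label{l:chris}
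Fix $J$. The following hold uniformly over the partition, $x\in\Sd$, and $n=O(d)$.
\begin{enumerate}
\item[(a)] Every invariant $q$ of degree at most $2n$ satisfies $|q(x)|\le e^{dG(n/d,u)+o(d)}\|q\|_1$.
\item[(b)] $K_n(x)=e^{dG(n/d,u)+o(d)}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Regard $q$ as a polynomial in $u$. Under $\sigma$, the vector $r$ of block norms has density proportional to $\prod_jr_j^{m_j-1}$ on the positive part of a unit sphere. The maximum of this product is at most $d^{O(J)}\prod_jw_j^{m_j/2}$. Apply Lemma~\ref{l:mom}(d) on that sphere to $q(r_1^2,r_2^2,\dots)\prod_jr_j^{m_j-1}$. We obtain
\begin{equation}\label{e:crude}
|q(v)|\le d^{O(J)}\|q\|_1\prod_j(w_j/v_j)^{m_j/2}\qquad\text{for all $v$ in the simplex.}
\end{equation}

We improve this bound by averaging over a complex curve through $u$. Fix $\rho$, let $t$ attain $\Phi(\rho,u)$, and put
\[
X=1+\rho^2-2\rho\,u\cdot t,\qquad c_j=\big(w_jX/(1-t_j^2)\big)^{1/2}.
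\]
The first-order conditions for $t$ say that $c_j^2t_j=\rho u_j$. Therefore $\sum c_j^2t_j=\rho$ and $\sum c_j^2(1+t_j^2)=X+2\rho\,u\cdot t=1+\rho^2$. Set
\[
a_j=\frac{c_j(1-\rho t_j)}{1-\rho^2},\qquad b_j=\frac{c_j(t_j-\rho)}{1-\rho^2},\qquad v_j(\zeta)=(a_j+b_j\zeta)(a_j+b_j/\zeta).
\]
The two sums just computed give $\sum a_jb_j=0$, so $\sum_jv_j(\zeta)$ is constant. Also $a_j+\rho b_j=c_j$ and $v_j(\rho)=c_j^2t_j/\rho=u_j$. Thus the constant is $1$, and $v(\zeta)$ lies in the simplex when $|\zeta|=1$.

Let $\zeta$ have the Poisson distribution on the unit circle with pole $\rho$, that is, harmonic measure seen from $\rho$. Subharmonicity, applied to the polynomials $\zeta^nq(v(\zeta))$ and $a_j+b_j\zeta$, gives
\[
\log|\rho^nq(u)|\le\E\log|q(v(\zeta))|,\qquad\E\log v_j(\zeta)\ge\log c_j^2.
\]
With \eqref{e:crude}, this yields
\[
|q(u)|\le d^{O(J)}\|q\|_1\,\rho^{-n}\prod_j(w_j/c_j^2)^{m_j/2}=d^{O(J)}\|q\|_1\,\rho^{-n}e^{d\Phi(\rho,u)}.
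\]
Take the infimum over $\rho$.

(b) The upper bound is (a) with $q=K_n$. For the lower bound, $G$ is upper semicontinuous in $(\alpha,u,w)$. By compactness, it suffices to consider a sequence along which the number of blocks is constant and $(n/d,u,w)$ converges, and to prove $\liminf\frac1d\log K_n\ge G(\alpha,u)$ at the limit. Below, $\Phi$ and $G$ are evaluated at this limit. If $\alpha=0$, then $G=0$ and there is nothing to prove. Assume $\alpha>0$.

Averaging the Poisson kernel of the ball over $H$ gives
\[
\sum_k\rho^kS_k(x)=(1-\rho^2)\,\E\Big(1+\rho^2-2\rho\sum_ju_j(x)\xi_j\Big)^{-d/2},
\]
where the $\xi_j$ are independent and $\xi_j$ is one coordinate of a uniform point of $\mathcal S^{m_j-1}$. For fixed $t\in[0,1)$, the standard estimate for spherical caps is $\Pr(\xi_j\ge t)=(1-t^2)^{m_j/2}e^{o(d)}$. The integrand increases in each $\xi_j$, and its logarithm is $O_\rho(d)$-Lipschitz. Discretizing the $\xi_j$ therefore gives
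\[
\frac1d\log\sum_ke^{\theta k}S_k(x)\to E(\theta):=\Phi(e^\theta,u)\qquad(\theta<0).
\]

The limit $E$ is convex, and we check that it is differentiable. The ratio defining $\Phi$ attains its maximum on the closed cube, with the convention $0^0=1$. Its numerator is concave, strictly so in the coordinates with $w_j>0$, and its denominator is affine. If two maximizers differed in such a coordinate, their midpoint would be better. So all maximizers have the same numerator, and hence the same value of $u\cdot t$. Danskin's theorem now gives differentiability.

As in the G\"artner--Ellis theorem, it follows that $k/d$ converges in probability to $E'(\theta)$ under weights proportional to $e^{\theta k}S_k(x)$. Whenever $E'(\theta)<\alpha$, we get
\[
\liminf\tfrac1d\log K_n\ge E(\theta)-\theta E'(\theta)\ge G(\alpha,u)+\theta\,(\alpha-E'(\theta)).
\]
Such $\theta$ exist, because $E$ is convex and bounded near $-\infty$, so that $E'\ge0$ and $E'(-\infty)=0$. Let $\theta$ increase to the supremum of these values. Then either $\theta\to0$ or $E'(\theta)\to\alpha$, and in both cases the last term tends to zero.
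\end{proof}

\paragraph{The harmonic expansion of $\sqrt p$}
The next lemma does not assume block symmetry.

\begin{lem}\label{l:harm}
Suppose $\kappa,n=O(d)$ and $\log R_n=o(d)$. Let $g_k$ be the component of $g=\sqrt p$ in the spherical harmonics of degree $k$. Then $\sum_{k\ge n+\ep d}\|g_k\|_2^2\le e^{-\Omega(d)}$ for every fixed $\ep\in(0,1)$.
\end{lem}

\begin{proof}
Write $U(x)=x^\top\Lambda x$ and $\alpha=n/d$. Let $z$ attain $\Xi_A$, and put $r_i=z+2s_i$ and $\bar r=\frac1d\sum r_i$. Then $\frac1d\sum1/r_i=1$, so $z\le1$ and $1\le\bar r=O(1)$. Apply \eqref{e:Z} to $A$ and $(1+\theta)A$, using the same $z$ to bound the second minimum. Since $-\log(1+y)\le-y+y^2$ for $|y|\le\frac12$,
\begin{equation}\label{e:mgf}
\tfrac1d\log\E_pe^{-\theta U}\le-\theta\,\frac{1-z}2+\frac{\theta^2}2+o(1)\qquad(|\theta|\le\tfrac12).
\end{equation}
In particular, $1-z-2U/d\to0$ in probability under $p$.

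We first bound $\alpha$ from below. Integration by parts on the sphere gives $\E_p[x_i^2(d+2\la_i-2U)]=1$. Multiplying by $r_i/d$ and summing, we get $\E_p\sum r_i^2x_i^2=\bar r+o(1)$. Lemma~\ref{l:ash} with $b_i=yr_i$ then gives, for each fixed $y>0$,
\[
o(1)\ge y\bar r-Cy^3-(1+2\alpha)y\sqrt{\bar r}.
\]
As $y$ can be arbitrarily small, $\bar r\le(1+2\alpha)^2+o(1)$.

Next let $(x,v)$ be a uniformly random orthonormal pair, and put $\zeta=\sqrt{1+\theta}\,x+\sqrt{-\theta}\,v$ for $0<\theta\le\frac12$. Then $\zeta\cdot\zeta=1$ and $\zeta\cdot\bar\zeta=1+2\theta$. Let $P_k$ be the Gegenbauer polynomial of $\Sd$, normalized by $P_k(1)=1$. Schur orthogonality and the addition theorem give the classical Gutzmer identity for the entire function $g=e^{-U/2}/\sqrt Z$:
\[
\sum_k\|g_k\|_2^2P_k(1+2\theta)=\E|g(\zeta)|^2=\E\big[p(x)e^{-\theta U(x)+\theta U(v)}\big].
\]
Given $x$, the function $U(v)$ is $O(d)$-Lipschitz and has mean at most $\sum s_i+O(1)$. By concentration on the sphere and \eqref{e:mgf}, the right side is at most
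\[
\exp\big(d\theta(\bar r-1)/2+C\theta^2d+o(d)\big).
\]
On the left side we use the expansion, in rising factorials,
\[
P_k(1+2\theta)=\sum_l\binom kl\frac{(k+d-2)_l}{((d-1)/2)_l}\,\theta^l,
\]
which is positive and increasing in $k$. Let $\beta=\alpha+\ep$ and $k=\beta d$. For small $\theta$, the term with $l=2\theta\beta(1+\beta)d$ is at least $(l(1-C\theta))^l/l!$, which is at least $\exp(l-C\theta^2d-o(d))$. Therefore
\[
\frac1d\log\sum_{k\ge\beta d}\|g_k\|_2^2\le-\frac\theta2\big((1+2\beta)^2-\bar r\big)+C\theta^2+o(1)\le-2\ep\theta+C\theta^2+o(1).
\]
Choose $\theta$ to be a small multiple of $\ep$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
\emph{The variational formula.} Take any partition on whose blocks $s_i$ is constant, with value $s_j$ on block $j$. We claim that
\begin{equation}\label{e:Psi}
\Psi_A(\rho)=\max_u\{-s\cdot u-\Phi(\rho,u)\}.
\end{equation}
Use $\log X=\min_{z>0}(zX-1-\log z)$ and substitute $y_j=zt_j$. The right side becomes
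\[
\max_u\inf_{0\le y_j<z}\Big\{\frac{(1+\rho^2)z-1}2-\sum_ju_j(s_j+\rho y_j)-\frac12\sum_jw_j\log\big(z-y_j^2/z\big)\Big\}.
\]
The expression is affine in $u$ and convex in $(z,y)$, so the minimax theorem applies. Maximizing over $u$ replaces the middle sum by $\min_j(s_j+\rho y_j)$. If this minimum is required to be at least $\mu$, the best choice is $y_j=(\mu-s_j)_+/\rho$. This proves \eqref{e:Psi}. The partition into singletons shows that $\Psi_A(\rho)$ is $1$-Lipschitz in $s$ for the maximum norm.

\emph{Rounding.} Lemma~\ref{l:chris} is uniform for each fixed $J$. It therefore remains true if $J=J(d)$ tends to infinity slowly enough, and we may also assume $\int K_n\,d\sigma=e^{o(d)}$. Round each $s_i$ down to a multiple of $\delta$, where $\delta\to0$ so slowly that at most $J$ values remain. Write $\Lambda=\Lambda_0+\Lambda_1$ with $\Lambda_0$ the rounded matrix, and let $p_0,Z_0$ belong to $\Lambda_0$. Then $p/p_0=e^{o(d)}$ uniformly, so rounding changes both sides of \eqref{e:rate} by $o(1)$.

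The threshold statement also transfers from $p_0$ to $p$. Suppose $q_0\ge p_0$ has mass $1+e^{-\Omega(d)}$. Let $T$ be a Taylor polynomial of $e^{-y}$ of even degree about $\ep d$. For large $d$ we have $0\le T(y)-e^{-y}\le e^{-d}$ on $[0,\delta d]$. Since $Z_0/Z=e^{o(d)}$, the polynomial $(Z_0/Z)\,q_0(x)\,T(x^\top\Lambda_1x)$ is an envelope for $p$ of mass $1+e^{-\Omega(d)}$. As $\ep$ is arbitrary, we may assume from now on that $\Lambda=\Lambda_0$.

\emph{The rate.} An envelope can be averaged over $H$, and $K_n\cdot\max(p/K_n)$ is an envelope. So Lemma~\ref{l:chris} gives
\begin{equation}\label{e:RK}
R_n=e^{o(d)}\max_x\frac{p(x)}{K_n(x)}=\frac{e^{o(d)}}Z\exp\Big(d\sup_u\{-s\cdot u-G(n/d,u)\}\Big).
\end{equation}
Now \eqref{e:rate} follows from the definition of $G$, \eqref{e:Z} and \eqref{e:Psi}.

\emph{The threshold.} Suppose $\log R_n=o(d)$, and put $n_1=n+\ep d$ and $n_2=n+2\ep d$. Taylor expansion gives an invariant polynomial $\tilde g$ with $|\tilde g-g|\le e^{-d}$ on the sphere, of degree at most $n_3$ for some $n_3=O(d)$ with $n_3>n_2$. Let $h$ be the orthogonal projection of $\tilde g$ onto degrees at most $n_1$. It is invariant, and $\|h\|_2\le1+e^{-d}$. We have two pointwise bounds:
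\[
(\tilde g-h)^2\le e^{-\Omega(d)}K_{n_3},\qquad(\tilde g-h)^2\le2\tilde g^2+2h^2\le e^{o(d)}K_{n_1}.
\]
The first follows from Lemma~\ref{l:harm} and \eqref{e:CS}. The second follows from \eqref{e:RK} and \eqref{e:CS}.

Write $n_2=(1-\omega)n_1+\omega n_3$, where $\omega$ is bounded away from zero. By Lemma~\ref{l:chris}(b) and the concavity of $G$, we have $K_{n_1}^{1-\omega}K_{n_3}^{\omega}\le e^{o(d)}K_{n_2}$. The weighted geometric mean of the two bounds therefore gives $(g-h)^2\le e^{-2cd}K_{n_2}$ for some $c>0$ and all large $d$. Hence
\[
p=g^2\le(1+e^{-cd})\,h^2+(1+e^{cd})\,e^{-2cd}K_{n_2}.
\]
The right side is an envelope of degree at most $2n_2$ and mass $1+e^{-\Omega(d)}$. Since $\ep$ was arbitrary, the proof is complete.
\end{proof}

\section{Conclusion}

We found the optimal degree of a polynomial proposal for every Bingham distribution up to constant factors, together with the exact acceptance exponent and a sharp threshold in high dimension.

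Our sampling procedure covers the envelope of Theorem~\ref{t:main}. We have not shown that envelopes within $o(d)$ of the threshold degree can be sampled in polynomial time. It would also be interesting to find the analogue of \eqref{e:N} for the matrix Bingham distribution, where sign symmetry no longer makes an envelope a polynomial in the squared coordinates.

\appendix

\section{Moment estimates}

For a nonnegative vector $\la$, not necessarily ordered, write $Z(\la)=\int e^{-\sum\la_ix_i^2}d\sigma$.

\begin{lem}\label{l:mom}
\begin{enumerate}
\item[(a)] If $\la_d=0$, then $\E_p[\la_ix_i^2]\le1$ for all $i$. Consequently $Z(t_1\la_1,\dots,t_d\la_d)\le Z(\la)/\prod_it_i$ for $t\in(0,1]^d$.
\item[(b)] If $\la$ and $\la'$ have disjoint supports, then $Z(\la+\la')\le Z(\la)Z(\la')$. Also $Z(\la)\le\exp(-\frac16\sum_i\min(\la_i/d,1))$.
\item[(c)] For $b\in\R^d$ and $r\ge1$, we have $\|\sum_ib_i(dx_i^2-1)\|_r\le C(\sqrt r\,|b|+r\max_i|b_i|)$.
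\item[(d)] If $q$ lies in a rotation-invariant space of continuous functions on a sphere, and this space has dimension $D$, then $\|q\|_\infty\le D\|q\|_1$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Assume $\la_i>0$, and condition on all coordinates except $x_i$ and $x_d$. Then $\la_ix_i^2=z(1-\cos\vartheta)$ for some $z>0$, where $\vartheta$ has density proportional to $e^{z\cos\vartheta}$. The mean of $\cos\vartheta$ is the Bessel ratio $r(z)=I_1(z)/I_0(z)$, which is positive and satisfies $r'=1-r/z-r^2$. We need $r\ge1-1/z$, and this holds strictly for $z\le1$. At a first point of equality we would have $r'=1/z>(1-1/z)'$, which is impossible. The second claim follows by integrating $\partial\log Z/\partial\log\la_i\ge-1$.

(b) Condition on the squared norm of $x$ on the support of $\la$. The two exponentials are then independent. One conditional mean decreases in this norm and the other increases, so their covariance is nonpositive. This proves the first claim and reduces the second to one coordinate. Since $\int(dx_i^2)^2d\sigma\le3$, we have $\int e^{-sdx_i^2}d\sigma\le1-s+\frac32s^2\le e^{-s/2}$ for $s\le\frac13$. Monotonicity handles larger $s$.

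(c) If $g$ is standard Gaussian and $x=g/|g|$, the sum equals $\E[\sum b_i(g_i^2-1)\mid x]$. Apply Jensen's inequality and Bernstein's moment inequality for independent subexponential variables.

(d) The reproducing kernel of the space equals $D$ on the diagonal. Hence $\|q\|_\infty^2\le D\|q\|_2^2\le D\|q\|_\infty\|q\|_1$.
\end{proof}

\section{The rank-one calculation}\label{s:rank1}

\begin{proof}[Proof of Corollary~\ref{c:rank1}]
Here $s_i=s:=\beta/2$ for $i<d$, and direct minimization gives $\Xi_A\to-c(\beta)$. By Theorem~\ref{t:main}, $R_{Cd}\le2$ for some $C$. So \eqref{e:rate} gives $\Psi_A(\rho)-\Xi_A\le C\log(1/\rho)+o(1)$ uniformly in $\rho$. Values $\rho>1-\delta$ therefore contribute at most $O(\delta)+o(1)$ to the supremum in \eqref{e:rate}.

For $\rho\le1-\delta$, the identity \eqref{e:Psi} and the continuity of $\Phi$ in $w$ show that $\Psi_A$ converges uniformly to
\[
\Psi(\rho)=\inf_{z>0,\ \mu\le\rho z}\Big\{\frac{(1+\rho^2)z-1}2-\mu-\frac12\log\Big(z-\frac{(\mu-s)_+^2}{\rho^2z}\Big)\Big\}.
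\]
Putting all the mass of $u$ on coordinate $d$ in \eqref{e:Psi} shows that $\Psi(\rho)\ge\log(1-\rho)$.

Without the constraint $\mu\le\rho z$, the minimum is $-s$, attained at $z=1/(1-\rho^2)$ and $\mu=s+\rho^2z$. Thus $\Psi\ge-s$, with equality if $s\le\rho/(1+\rho)$. Otherwise the minimum has $\mu=\rho z$, by convexity. Write $\rho=e^{-\theta}$, $k=4s\sinh^2(\theta/2)$ and $z=sy/\rho$. In this second case,
\[
2\Psi=\min_{y>0}\big\{ky-\log\big(y-(y-1)_+^2/y\big)\big\}-1-\log s-\theta.
\]
If $k\ge1$, which can occur only in the second case, the minimizer is $y=1/k$ and $\Psi=\log(1-\rho)$. If $k<1$, the minimizer satisfies $ky(2y-1)=1$, and
\[
2\,\frac{d\Psi}{d\theta}=\frac14\sqrt{k+4s}\,\big(\sqrt k+\sqrt{k+8}\big)-1,
\]
which increases with $\theta$. Any initial interval of $\theta$ on which $\Psi=-s$ consists of minimum points of $\Psi$. It follows that $\Psi$ is convex in $\theta$ on the whole range $k\le1$. The formulas above also give $\Psi\to-c(\beta)$ as $\theta\to0$.

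So the supremum of $\Psi+c(\beta)-\alpha\theta$ is approached either as $\theta\to0$ or in the range $k\ge1$. Since $\Psi\ge\log(1-\rho)$ everywhere, it equals
\[
\Big(c(\beta)+\sup_{0<\rho<1}\{\log(1-\rho)+\alpha\log\rho\}\Big)_+=\big(c(\beta)-(1+\alpha)\log(1+\alpha)+\alpha\log\alpha\big)_+ .
\]
The last assertion of the corollary follows from the second part of Theorem~\ref{t:sharp}, applied at the value of $\alpha$ where the expression in parentheses vanishes.
\end{proof}

\end{document}
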